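# Synthesis for Polynomial Lasso Programs Is Σ¹₁-Complete, Even with One Real Hole and a Linear Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that deciding whether a polynomial lasso program can be completed with real constants to a partially correct program is Σ¹₁-complete. This holds already for one unknown constant $c$, a loop body consisting of $x := (A+cB)x$ and a countdown, and one cubic exit equation. Some such sketches can be completed, but not with any computable number. The underlying result concerns one fixed linear recurrence sequence over $\mathbb{Q}[c]$: it is Σ¹₁-complete whether a given rational interval contains a value of $c$ that makes all terms strictly positive. The proof forces a continued fraction determined by $c$ to be a run of a counter machine. A second construction shows that synthesis with one integer or rational hole is undecidable, even on instances where every rational candidate can be verified.

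## 1 Introduction

In synthesis from sketches, the programmer writes the shape of a program and leaves some constants, the *holes*, to a tool. For numerical programs it is natural to let the holes range over the reals. The first-order theory of the reals is decidable, so for any fixed shape of correctness proof one can search for the constants and the proof together.

Leike and Tiwari [14] posed this problem for *polynomial lasso programs*. These are single loops whose initial condition, transitions and exit condition are conjunctions of polynomial equalities. Their method looks for hole values together with an invariant that implies the post condition. They proved a completeness criterion for invariants over the complex numbers, and they traced the remaining incompleteness to degree bounds and to the use of ideals in place of real reasoning. This leaves open whether a better method could be complete.

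We show that no method can, and we determine the exact degree of the problem. Our lower bounds need only *linear sketches*. These have one hole $c$, the update $x := (A+cB)x$, a countdown counter and a cubic exit equation (Figure 1). The results are as follows.

1. The existence of a real solution is Σ¹₁-complete. This holds for the general problem with rational coefficients, and for linear sketches of one fixed dimension (Theorem 7). In particular, neither the solvable nor the unsolvable instances can be enumerated, even with an oracle for first-order arithmetic.
2. Some linear sketch has real solutions, none of which is computable or even hyperarithmetical (Corollary 1).
3. It is undecidable whether a linear sketch has an integer, a rational or a real algebraic solution (Theorem 9).

These results come from theorems about linear recurrence sequences $f_n(c)$ with one parameter. For one fixed sequence, it is Σ¹₁-complete whether a rational interval contains a $c$ with $f_n(c)>0$ for all $n$. For another, the same question with $f_n(c)\ge 0$ and compact intervals is Π⁰₁-complete (Theorem 8).

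The difficulty is that the statement $\exists c\,\forall n\; f_n(c)>0$ inspects one time $n$ at a time, whereas a computation relates each configuration to the next. We let $c$ determine an angle $\theta$, and we use the denominators $q_1,q_2,\dots$ of a continued fraction of $\theta$ as configurations. The residue of $q_j$ modulo a prime is the control state. The positions of some fixed rotations at time $q_j$ are the counters. We force $\theta$ into a shape for which the three times
$$q_{j+1}-q_j,\qquad q_{j+1}-2q_j,\qquad 2q_{j+1}-q_j$$
can be recognized by a polynomial inequality. Tests at these times tie configuration $j+1$ to configuration $j$. An irrational number has an infinite continued fraction, so the computation cannot stop.

The results have limits. The fixed dimension is very large, and $c$ may occur in many matrix entries. The Σ¹₁ bound needs a real hole and uses repeated characteristic roots. We obtain nothing about the Positivity Problem without parameters.

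## 2 Related Work

Leike and Tiwari [14] build on the invariant templates of Sankaranarayanan, Sipma and Manna [22]. Complete synthesis methods are known when the specification is itself a polynomial invariant. Humenberger et al. [11] treat affine loops, and Bayarmagnai, Mohammadi and Prébet [6] show that the admissible coefficients of a polynomial loop form a computable variety. Ait El Manssour et al. [1] relate synthesis from invariants over $\mathbb{Z}$ and $\mathbb{Q}$ to Hilbert's tenth problem. That source of hardness needs many unknowns and disappears over the reals.

Baier et al. [3] prove that point-to-point reachability is decidable for linear systems with one parameter. For prefix-independent properties of non-degenerate parametric Markov chains, Baier et al. [4] compute the feasible parameters up to a null set. The Positivity Problem asks whether all terms of a recurrence sequence are non-negative. Recent preprints by Baccetti [2] and by He and Jian [9] decide it for simple integer recurrences. We do not use these results, but Theorem 9 shows that they cannot be extended to an existentially quantified parameter.

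The closest undecidability results known to us use many unknowns or non-linear updates. Karimov, Kelmendi, Ouaknine and Worrell [12] treat repeated visits to a hyperplane from a semialgebraic set of initial points. Moosbrugger [17] treats positivity for iterated polynomial maps. Both problems lie in the first level of the arithmetical hierarchy.

Several of our ideas have precedents. Ouaknine and Worrell [19] used recurrences with repeated roots to measure how well an angle is approximated by rationals. Hieronymi and Schulz [10], and Karimov, Nieuwveld and Ouaknine [13], extract machine runs from irrational rotations, using first-order formulas with alternating quantifiers. Recurring computations are a standard source of Σ¹₁-hardness, as in Harel [8]. Section 8 adapts Richardson's idea [20] of packing many unknowns into one number by trigonometric functions. We have not found the simulation of Section 6 in earlier work.

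## 3 Preliminaries

Let $\|x\|$ be the distance from $x$ to the nearest integer. It satisfies the triangle inequality and $2\|x\|\le|\sin\pi x|\le\pi\|x\|$. If $\|x\|\le 1/4$, then $\|2x\|=2\|x\|$. Computability of maps on reals and on infinite sequences is meant in the usual oracle sense.

**Definition 1 (Parametric LRS).** A *parametric linear recurrence sequence* (LRS) is a sequence $f=(f_n)_{n\ge0}$ in $\mathbb{Q}[c]$, given by initial terms and a recurrence $f_{n+k}=g_1f_{n+k-1}+\dots+g_kf_n$ with $g_i\in\mathbb{Q}[c]$. We write
$$\mathrm{Pos}(f)=\{c\in\mathbb{R}\mid \forall n\ f_n(c)>0\},\qquad \mathrm{Nonneg}(f)=\{c\in\mathbb{R}\mid \forall n\ f_n(c)\ge0\}.$$
We call $f$ *everywhere simple* if, for each real $c$, it is a linear combination of sequences $\lambda^n$ with $\lambda\in\mathbb{C}\setminus\{0\}$.

Parametric LRS are effectively closed under sums, products, subsequences along arithmetic progressions, and interleaving. Hence finitely many conditions of the form "$f_n>0$ for all $n\ge n_0$ in a given residue class" can be merged into one condition $c\in\mathrm{Pos}(f)$. The set $\mathrm{Nonneg}(f)$ then expresses their non-strict versions. Interleaving preserves being everywhere simple.

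**Definition 2 (Counter Machine).** A *counter machine* has counters $1,\dots,d$ and a directed graph on states $1,\dots,\bar\sigma$, without self-loops or parallel edges. Each edge carries one instruction:

- $\mathrm{inc}(i)$ increments counter $i$;
- $\mathrm{inc}_0(i)$ increments it, and is permitted only if its value is $0$;
- $\mathrm{dec}(i)$ decrements it, and is permitted only if its value is positive.

Some edges are *accepting*, including all edges that leave state $1$. A *run* is a path of permitted edges that starts in state $1$ with all counters $0$. It is *recurring* if it takes accepting edges infinitely often.

A zero test is $\mathrm{inc}_0(i)$ followed by $\mathrm{dec}(i)$. An idle move is $\mathrm{inc}(i)$ followed by $\mathrm{dec}(i)$. So these are the usual non-deterministic counter machines, and they can simulate Turing machines [16].

We use the following classical results, together with quantifier elimination over $\mathbb{R}$ and $\mathbb{C}$ and the undecidability of Hilbert's tenth problem over $\mathbb{Z}$ [15].

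**Theorem 1 (Linear Forms in Logarithms [5]).** For multiplicatively independent algebraic numbers $\gamma_0,\dots,\gamma_d$, one can compute $C>0$ such that $|\gamma_0^{k_0}\cdots\gamma_d^{k_d}-1|\ge(2H)^{-C}$ for all non-zero $k\in\mathbb{Z}^{d+1}$ with $\max_i|k_i|\le H$.

**Theorem 2 (Weyl [23]).** Let $P_1,\dots,P_r$ be real polynomials such that every non-trivial integer combination of them has an irrational coefficient of positive degree. Then $(P_1(n),\dots,P_r(n))_{n\ge0}$ is equidistributed modulo $1$.

**Theorem 3 (Kleene; see [18, 21]).**

1. There is a uniformly computable sequence of trees $T_e\subseteq\mathbb{N}^*$ such that $\{e\mid T_e\text{ has an infinite path}\}$ is Σ¹₁-complete.
2. Some computable tree has infinite paths, but no hyperarithmetical one.
3. Some computable binary tree has infinite paths, but no computable one.

## 4 Linear Sketches

We recall the problem from [14]. A *polynomial lasso program* consists of an assertion $\mathsf{stem}$, finitely many transitions, and an assertion $\mathsf{exit}$. All are conjunctions of polynomial equalities, and the transitions relate a state to the next one. An execution starts in a real state satisfying $\mathsf{stem}$, follows transitions, and ends when $\mathsf{exit}$ first holds.

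**Definition 3 (Synthesis Problem [14]).** A *synthesis problem* is a polynomial lasso program whose stem and transitions depend polynomially on holes, together with a conjunction $\mathsf{post}$ of polynomial equalities. A *solution* is a real valuation of the holes for which every finite execution ends in $\mathsf{post}$. We assume that all given coefficients are rational.

**Lemma 1 (Upper Bound).** Solvability of synthesis problems is in Σ¹₁.

*Proof.* For each $k$, the statement that all executions of length $k$ end in $\mathsf{post}$ is a first-order formula in the holes. Quantifier elimination turns it into a Boolean combination of polynomial inequalities. Being a solution is therefore an arithmetical property of a tuple of reals. ∎

**Definition 4 (Linear Sketch).** A *linear sketch* is a synthesis problem of the form shown in Figure 1, with rational matrices $A,B$, rational vectors $x_0,\ell$, and one hole $c$.

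```
procedure sketch(y, z):                  stem ≡ x = x0
  x := x0;                               τ    ≡ x' = (A + cB)x ∧
  while (y ≠ 0 and ℓ·x + z² ≠ 0):               y' = y − 1 ∧ z' = z
    x := (A + cB)x;                      exit ≡ y(ℓ·x + z²) = 0
    y := y − 1;                          post ≡ y = 0
  assert(y = 0);
```
**Figure 1.** A linear sketch and its lasso representation. For every $c$ and $z$, the program terminates whenever $y\in\mathbb{N}$.

**Lemma 2 (Compilation).** From a parametric LRS $f$ one can compute a linear sketch whose set of solutions is $\mathrm{Pos}(f)$. Its dimension is bounded in terms of the order of $f$ and the degrees of the polynomials defining $f$.

*Proof.* For a linear sketch put $g_n=\ell\cdot(A+cB)^nx_0$. If all $g_n$ are positive, the loop can only exit with $y=0$. If $g_n\le0$, the inputs $y=n+1$ and $z=\sqrt{-g_n}$ make it exit with $y\ge1$. So the set of solutions is $\mathrm{Pos}(g)$.

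Write $f_n=\ell_1\cdot F^nv$ in companion form, with $\ell_1$ constant. The sequence $1,f_0,f_1,\dots$ equals $(1,\ell_1)\cdot \tilde F^n(1,0,\dots,0)^{\mathsf T}$, where $\tilde F=\begin{pmatrix}0&0\\ v&F\end{pmatrix}$.

Let $k\ge1$ bound the degrees in $\tilde F$. View $\tilde F$ as a weighted graph with one edge per monomial. Replace each edge by a path of $k$ edges through fresh vertices, with weights of degree at most $1$ whose product is the old weight. The new graph has a matrix of the form $A+cB$. It outputs $1,f_0,f_1,\dots$ at times $0,k,2k,\dots$, and $0$ otherwise. Finally, add a disjoint $k$-cycle that contributes $0$ at multiples of $k$ and $1$ at all other times. ∎

**Example 1 (Running Example).** Let $a_0=1$, $b_0=0$ and
$$a_{n+1}=a_n-cb_n,\qquad b_{n+1}=a_n+b_n.$$
For $c>0$, define the *angle* $\theta\in(0,\tfrac12)$ of $c$ by $\tan\pi\theta=\sqrt c$. Then $(1+\mathrm{i}\sqrt c)^n=a_n+\mathrm{i}\sqrt c\,b_n$.

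If $\theta$ is rational, then $b_n=0\ne a_n$ for infinitely many $n$. If $\theta$ is irrational, then $a_nb_n\neq0$ for $n\ge1$, and we put
$$t_n=\frac{nb_n}{a_n}=\frac{n\tan(\pi n\theta)}{\sqrt c}.$$
For $c$ near $\pi^2$ and $n\theta$ near an integer $p$, the number $t_n$ approximates $n(n\theta-p)$.

## 5 Chains of Fractions

This section studies the times at which $n(n\theta-p)$ is positive and small. Let $\theta$ be irrational. For a vector $v=(n,p)$ put
$$e(v)=n\theta-p,\qquad Q(v)=n\,e(v).$$

**Definition 5 (Chain).** Let $v=(q,p)\in\mathbb{Z}^2$ be primitive, with $q>0$ and $\delta:=-e(v)>0$. Its *successor* is the integer vector $v'=(q',p')$ with
$$pq'-p'q=1,\qquad 0<\delta':=-e(v')<\delta .$$
A *chain* is an infinite sequence $v_j=(q_j,p_j)$ in which each vector is followed by its successor. We write $\delta_j=-e(v_j)$, $r_j=q_j/q_{j+1}$ and $s_j=\delta_{j+1}/\delta_j$.

The successor exists and is unique. Indeed, the solutions of $pq'-p'q=1$ form a coset of $\mathbb{Z}v$, and $e$ vanishes on none of them. We have $q'\delta-q\delta'=1$, so $q'>1/\delta>0$ and the step can be repeated. This is the recursion of the negative continued fraction of $\theta$.

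**Lemma 3 (Rigidity).** Let $v'$ be the successor of $v$, and put $r=q/q'$ and $s=\delta'/\delta$.

1. If $r<1$, then $0<Q(v'-v)\le\min(1-r,1-s)$.
2. If $r,s\le\lambda\le1/10$, then $q'\delta'\le2\lambda$. Moreover, for positive integers $\alpha,\beta$ with $\alpha\beta\le3$,
$$\alpha\beta-11\lambda\le Q(\beta v'-\alpha v)\le\alpha\beta .$$

*Proof.* From $q'\delta(1-rs)=1$ we get $q'\delta'=s/(1-rs)$ and
$$Q(\beta v'-\alpha v)=\frac{(\beta-\alpha r)(\alpha-\beta s)}{1-rs}=\alpha\beta-\frac{\alpha^2r+\beta^2s-2\alpha\beta rs}{1-rs}.$$
The first expression gives part 1. In part 2, the last numerator is at most $10\lambda$ and at least $2\alpha\beta(\sqrt{rs}-rs)\ge0$. ∎

**Definition 6 (Checkpoint).** A *type* is one of the pairs $(\alpha,\beta)=(1,1),(2,1),(1,2)$. The *checkpoint* of step $j$ and type $(\alpha,\beta)$ is the time $\beta q_{j+1}-\alpha q_j$.

If the ratios $r_j,s_j$ are small, then $Q$ is close to $1$ or $2$ at the checkpoints. The next lemma shows that no other large time can be confused with them.

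**Lemma 4 (Isolation).** Let $v_0,v_1,\dots$ be a chain with $r_j,s_j\le1/200$ for all $j$. Let $v=(n,p)\in\mathbb{Z}^2$ satisfy $n\ge2q_1$ and $0<Q(v)\le2.9$. Then $v=\beta v_{j+1}-\alpha v_j$ for some $j\ge1$ and some type $(\alpha,\beta)$.

*Proof.* Put $w_j=v_{j+1}-v_j$. By Lemma 3, $0.9<Q(w_j)\le1$. Call $e/n=Q/n^2$ the *slope* of a vector. The slopes of the $w_j$ tend to $0$. The slope of $v$ is positive and at most $2.9/(4q_1^2)$, which is less than the slope of $w_0$. Hence $v$ lies in the cone spanned by $w_j$ and $w_{j+1}$ for some $j\ge0$.

The determinant conditions give $v_j+v_{j+2}=bv_{j+1}$ for an integer $b\ge200$. Thus $w_{j+1}=w_j+(b-2)v_{j+1}$, and
$$v=k(w_j+xv_{j+1})\quad\text{with } k>0,\ 0\le x\le b-2 .$$
Since $w_j,v_{j+1}$ is a basis of $\mathbb{Z}^2$, both $k$ and $kx$ are integers.

The quadratic function $\varphi(x)=Q(w_j+xv_{j+1})$ is concave, because $Q(v_{j+1})<0$. It exceeds $0.9$ at $0$ and at $b-2$, so $Q(v)>0.9k^2$. This forces $k=1$. By Lemma 3, both $\varphi(2)=Q(3v_{j+1}-v_j)$ and $\varphi(b-4)=Q(v_{j+2}-3v_{j+1})$ exceed $2.9$. By concavity, $x\in\{0,1,b-3,b-2\}$.

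These four values give $v_{j+1}-v_j$, $2v_{j+1}-v_j$, $v_{j+2}-2v_{j+1}$ and $v_{j+2}-v_{j+1}$. For $j=0$ the first two are excluded by $n\ge2q_1$. ∎

The counters will be stored in fixed rotations. Take Gaussian primes $\varpi_0,\dots,\varpi_d$ above distinct rational primes $\equiv1\pmod 4$, and put
$$\gamma_i=\varpi_i/\overline{\varpi_i}=\exp(2\pi\mathrm{i}\,\omega_i),\qquad 0\le\omega_i<1.$$
By unique factorization, the $\gamma_i$ are multiplicatively independent. Each sequence $\sin^2(\pi n\omega_i)=(2-\gamma_i^n-\overline{\gamma_i}^{\,n})/4$ is a rational LRS and is positive for $n\ge1$.

We need a quantitative form of Kronecker's theorem. The proof is the averaging argument of Bohr and Jessen [7], combined with Theorem 1.

**Lemma 5 (Steering).** One can compute an integer $K\ge1$ with the following property. Let $D\ge1$ and $T\ge(2D)^K$ be integers, and let $y\in\mathbb{R}^{d+1}$. Then every residue class modulo $D$ contains an $n\in[T,2T]$ with $\|n\omega_i-y_i\|<T^{-1/K}$ for all $i$.

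*Proof.* Choose an integer $H_0\ge 1$ such that $\exp(4\sqrt H)>2(2H+1)^{d+1}$ for all $H\ge H_0$. Put $R=T^{1/K}\ge2D$ and $H=H_0\lceil R\rceil^4$. With $C$ from Theorem 1, we can choose $K$, depending only on $C$ and $d$, so that
$$8D(2DH)^C(2H+1)^{d+1}\le R^K\qquad\text{whenever } R\ge2D\ge2 .$$

The function $F(x)=\prod_i\cos^{2H}(\pi x_i)$ is a trigonometric polynomial with frequencies in $[-H,H]^{d+1}$. Its coefficients are non-negative and sum to $1$. Its constant coefficient is at least $(2H+1)^{-d-1}$.

Average $F(n\omega-y)$ over the members of the class in $[T,2T]$, of which there are at least $T/(2D)$. By Theorem 1, the geometric sum belonging to a non-zero frequency has modulus at most $2(2DH)^C$. So the average is at least
$$(2H+1)^{-d-1}-4D(2DH)^C/T\ \ge\ \tfrac12(2H+1)^{-d-1}.$$
On the other hand, if some $\|x_i\|\ge1/R$, then
$$F(x)\le\exp(-4H/R^2)\le\exp(-4\sqrt H)<\tfrac12(2H+1)^{-d-1}.$$
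Hence some member of the class has the required property. ∎

## 6 Simulating Counter Machines

Fix a counter machine. Rotations $1,\dots,d$ store its counters: the value $m$ is represented by $\|q_j\omega_i\|\approx2^{-m-4}$. Rotation $0$ stores the number of steps until the next accepting edge. Put
$$M=2K,\qquad \eta=10^{-5M},$$
and let $N>10^{\bar\sigma+1}$ be a prime. The state $\sigma$ is represented by $q_j\equiv10^\sigma\pmod N$.

**Definition 7 (Extension Step).** Let $v_j=(q_j,p_j)$ be primitive, with $q_j>0$ and $N\nmid q_j$. Given a state $\sigma$, a number $\mu\in\mathbb{N}$ and a target $y\in\mathbb{R}^{d+1}$, put $\xi_j=1/(2Nq_j2^\mu)$. Choose an integer $q_{j+1}\in[\xi_j^{-M},2\xi_j^{-M}]$ with
$$p_jq_{j+1}\equiv1\ (\mathrm{mod}\ q_j),\qquad q_{j+1}\equiv10^\sigma\ (\mathrm{mod}\ N),\qquad \|q_{j+1}\omega_i-y_i\|<\xi_j^2\ \text{ for all } i,$$
and put $p_{j+1}=(p_jq_{j+1}-1)/q_j$.

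Such a $q_{j+1}$ exists by the Chinese remainder theorem and Lemma 5 with $D=Nq_j$. The new vector is primitive, $N\nmid q_{j+1}$, and $q_{j+1}\ge q_j^2$. Our targets $y_i$ will be explicit elements of $\mathbb{Q}+\mathbb{Q}\omega_i$, so $q_{j+1}$ can be found by a search. We fix one deterministic search.

To start, choose a reduced fraction $p_0/q_0$ near $\arctan(\pi)/\pi$, with $q_0\ge\eta^{-2}$ and $N\nmid q_0$, such that
$$|\theta-p_0/q_0|\le1/q_0\ \Longrightarrow\ 0<\theta<\tfrac12\ \text{ and }\ |\pi/\tan(\pi\theta)-1|\le\eta/8 .$$
Obtain $v_1$ by an extension step with $\sigma=1$, $\mu=0$ and all $y_i=1/16$. Put $n_0=2q_1$. Choose rationals $0<c_-<c_+$ such that, for $c>0$ with angle $\theta$,
$$\Big|\theta-\frac{p_1}{q_1}\Big|\le\frac1{8q_1^2}\Rightarrow c_-<c<c_+,\qquad c_-\le c\le c_+\Rightarrow\Big|\theta-\frac{p_1}{q_1}\Big|\le\frac1{4q_1^2}.$$

**Lemma 6 (Reading $Q$).** Let $c\in[c_-,c_+]$ have an irrational angle $\theta$. Let $n\ge n_0$, let $p$ be the integer nearest to $n\theta$, and put $Q=Q(n,p)$. Then $t_n$ has the sign of $Q$. If $Q>2.9$, then $t_n>2.8$. If $|Q|\le3$, then $|t_n-Q|\le\eta/2$.

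*Proof.* With $e=n\theta-p$, we have $t_n=Q\cdot\frac{\pi}{\sqrt c}\cdot\frac{\tan\pi e}{\pi e}$. Since $\theta$ is within $1/q_0$ of $p_0/q_0$, the second factor is within $\eta/8$ of $1$. The third factor is at least $1$. If $|Q|\le3$, then $|e|\le2\eta^2$ and the third factor is at most $1+\eta^2$. ∎

Note that if $n\ge n_0$ and $|Q(n,p)|\le3$, then $p$ is automatically the integer nearest to $n\theta$.

**Definition 8 (Tests).** Write $S=|\sin\pi n\omega_i|$. A *test* is one of the following inequalities $g_n<g'_n$ between rational LRS that are positive for $n\ge1$:
$$\begin{aligned}
\mathrm{null}(i)&:\ n^2S^{2M}<1, & \mathrm{visible}(i)&:\ 100^{2M}<n^2S^{2M}, & \mathrm{false}&:\ 2<1,\\
\mathrm{low}(i)&:\ S^2<0.11^2, & \mathrm{high}(i)&:\ 0.09^2<S^2 .
\end{aligned}$$
A test *nearly holds* at $n$ if $g_n\le1.1\,g'_n$. The bound on $S$ that it expresses then holds up to a factor $1.05$.

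The *address* of an edge $\sigma\to\sigma'$ and a type $(\alpha,\beta)$ is the pair
$$\big(\alpha\beta,\ \beta10^{\sigma'}-\alpha10^{\sigma}\bmod N\big).$$
For integers $k_\sigma$ we have
$$\sum_\sigma|k_\sigma|\le6\ \text{ and }\ \sum_\sigma k_\sigma10^\sigma\equiv0\ (\mathrm{mod}\ N)\quad\Longrightarrow\quad\text{all }k_\sigma=0. \tag{1}$$
Indeed, the sum is smaller than $N$ in absolute value, so it is zero, and its lowest non-zero coefficient would have to be divisible by $10$. Since there are no self-loops or parallel edges, an address determines its edge and its type.

For each edge and each $i\in\{0,\dots,d\}$, we attach tests to the three addresses of the edge according to Table 1. To every pair $(k,\rho)\in\{1,2\}\times\mathbb{Z}/N$ that is not an address, we attach the test $\mathrm{false}$.

| Role of $i$ on the edge | Type $(1,1)$ | Type $(2,1)$ | Type $(1,2)$ |
|---|---|---|---|
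| counter $i\ge1$ is unchanged | null$(i)$ | – | – |
| $\mathrm{dec}(i)$ | low$(i)$ | null$(i)$ | – |
| $\mathrm{inc}(i)$ | low$(i)$ | – | null$(i)$ |
| $\mathrm{inc}_0(i)$ | low$(i)$, high$(i)$ | – | null$(i)$ |
| $i=0$, edge not accepting | low$(0)$, visible$(0)$ | null$(0)$ | – |
| $i=0$, edge accepting | – | – | – |

**Table 1.** The tests attached to the addresses of an edge.

**Example 2.** An edge $2\to3$ labelled $\mathrm{dec}(1)$ has the addresses $(1,900)$, $(2,800)$ and $(2,1900)$. The test null$(1)$ at the second address says that $(q_{j+1}-2q_j)\omega_1$ is almost an integer. So the position of rotation $1$ doubles, which represents a decrement.

**Definition 9 (Simulation Condition).** With $a_n,b_n$ from Example 1, the *simulation condition* consists of the following inequalities.

- **(C1)** $c-c_->0$, $\ c_+-c>0$, and $-a_{q_1}b_{q_1}>0$.
- **(C2)** $nb_n\big(nb_n-(1-\eta)a_n\big)>0$ for all $n\ge n_0$.
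- **(C3)** For each test $g<g'$ attached to $(k,\rho)$, and all $n\ge n_0$ with $n\equiv\rho\pmod N$,
$$a_n^2(g'_n-g_n)+9(nb_n-ka_n)^2g_n>0 .$$

All left-hand sides are parametric LRS. For irrational $\theta$ we may divide by $a_n^2$. Then (C2) reads $t_n(t_n-1+\eta)>0$, and (C3) reads $g'_n-g_n+9(t_n-k)^2g_n>0$. This gives two facts.

- **(G1)** If the test holds at $n$, or if $|t_n-k|\ge1/3$, then its inequality (C3) holds at $n$.
- **(G2)** If (C3) holds non-strictly at $n$ and $|t_n-k|\le0.1$, then the test nearly holds at $n$.

**Theorem 4 (Soundness).** Suppose that $c$ satisfies the non-strict versions of (C1)–(C3), and that its angle $\theta$ is irrational. Then $v_1$ starts a chain for $\theta$, and $q_j\equiv10^{\sigma_j}\pmod N$ for all $j\ge1$, where $\sigma_1,\sigma_2,\dots$ are the states of a recurring run.

*Proof.* *The chain.* By (C1), the number $\delta_1=p_1-q_1\theta$ satisfies $|\delta_1|\le1/(4q_1)$. The product $a_{q_1}b_{q_1}$ is non-zero and has the sign of $\tan(\pi q_1\theta)=-\tan(\pi\delta_1)$. Hence $\delta_1>0$, and the chain is defined.

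Assume inductively that $q_j\ge q_1$ and $q_j\delta_j\le1/4$. Then $q_{j+1}>1/\delta_j\ge4q_j$. So the checkpoints of step $j$ are at least $q_{j+1}/2\ge n_0$.

By Lemma 3(1), $0<Q(v_{j+1}-v_j)<1$. Thus $t_n>0$ at $n=q_{j+1}-q_j$, and (C2) gives $t_n\ge1-\eta$. Lemmas 6 and 3(1) now yield $r_j,s_j\le2\eta$. By Lemma 3(2), $q_{j+1}\delta_{j+1}\le1/4$, which continues the induction. The same lemma gives $|t_n-\alpha\beta|\le23\eta$ at the checkpoint $n$ of type $(\alpha,\beta)$. By (G2), all tests attached to $(\alpha\beta,\ n\bmod N)$ nearly hold there. The test $\mathrm{false}$ never nearly holds, so this pair is an address.

*The states.* We have $q_1\equiv10^1$. Suppose that $q_j\equiv10^{\sigma_j}$. The checkpoint of type $(1,1)$ gives an edge $\sigma\to\sigma'$ with $q_{j+1}-q_j\equiv10^{\sigma'}-10^\sigma$. The checkpoint of type $(2,1)$ gives an edge $\nu\to\nu'$ and a type with $\alpha\beta=2$ such that
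$$10^{\sigma'}-10^{\sigma}-10^{\sigma_j}\equiv\beta10^{\nu'}-\alpha10^{\nu}.$$
By (1), the two sides have the same coefficients. Their sums of coefficients force $(\alpha,\beta)=(2,1)$. The coefficient $-2$ of $10^\nu$ then forces $\sigma=\sigma_j=\nu$.

Hence $q_{j+1}\equiv10^{\sigma_{j+1}}$ for $\sigma_{j+1}=\sigma'$. The three checkpoints of step $j$ therefore carry the three addresses of the edge $\tau_j:\sigma_j\to\sigma_{j+1}$.

*The counters.* Put $\varepsilon_j=q_{j+1}^{-1/M}$. Then $\varepsilon_j\le(2\eta)^{j/M}\le10^{-4j}$. Fix $i$, and put $X_j=\|q_j\omega_i\|$ and $Y_j=\|(q_{j+1}-q_j)\omega_i\|$. Where they occur in step $j$, the tests have the following consequences:

- null at the checkpoint $n$ gives $\|n\omega_i\|\le\varepsilon_j$;
- low gives $Y_j\le0.04$;
- high gives $Y_j\ge0.027$;
- visible gives $Y_j\ge30\varepsilon_j$.

Let $i\ge1$. We show by induction that all instructions on counter $i$ are permitted, and that its value $m_j$ before $\tau_j$ satisfies
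$$|2^{m_j+4}X_j-1|\le0.1 . \tag{2}$$
For $j=1$ the left side is at most $16\xi_0^2<0.01$. There are three cases for step $j$.

- *The counter is unchanged.* Then $|X_{j+1}-X_j|\le\varepsilon_j$.
- *The counter is decremented.* Then $\|(q_{j+1}-2q_j)\omega_i\|\le\varepsilon_j$, so $|Y_j-X_j|\le\varepsilon_j$. Thus $X_j\le0.041<0.9/16$, and (2) gives $m_j\ge1$. Also $\|2q_j\omega_i\|=2X_j$, so $|X_{j+1}-2X_j|\le\varepsilon_j$.
- *The counter is incremented.* Then $\|(2q_{j+1}-q_j)\omega_i\|\le\varepsilon_j$, so $|Y_j-X_{j+1}|\le\varepsilon_j$. Thus $X_{j+1}\le0.041$, and hence $|2X_{j+1}-X_j|\le\varepsilon_j$. For $\mathrm{inc}_0$ we also get $X_j\ge2Y_j-3\varepsilon_j>1.1/32$, and (2) gives $m_j=0$.

Since $m_j<j$, in each case $2^{m_j+4}X_j$ changes by at most $16\cdot2^j\varepsilon_j$. These changes sum to less than $0.01$, so (2) is maintained. Therefore $\tau_1\tau_2\dots$ is a run.

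*Recurrence.* Let $i=0$, and suppose that $\tau_j$ is not accepting. As in the decrement case, $|Y_j-X_j|\le\varepsilon_j$ and $|X_{j+1}-2X_j|\le\varepsilon_j$. The test visible gives $X_j\ge29\varepsilon_j>0$, so $X_{j+1}\ge1.5X_j$. Since $X_j\le1/2$, this cannot hold for all large $j$. ∎

**Theorem 5 (Completeness).** From a recurring run with states $\sigma_1,\sigma_2,\dots$ one can compute a number $c$ that satisfies (C1)–(C3). Its angle is irrational, and the chain starting at $v_1$ satisfies $q_j\equiv10^{\sigma_j}\pmod N$.

*Proof.* Let $\tau_j$ be the edge $\sigma_j\to\sigma_{j+1}$. For $i\ge1$, let $m_j^{(i)}$ be the value of counter $i$ before $\tau_j$. Let $m_j^{(0)}$ be the number of consecutive non-accepting edges starting at $\tau_j$. Then $m_1^{(0)}=0$, and every non-accepting edge decrements $m^{(0)}$.

*The construction.* Let $x_j^{(i)}\in(-\frac12,\frac12)$ represent $q_j\omega_i$ modulo $1$. Obtain $v_{j+1}$ from $v_j$ by an extension step with $\sigma=\sigma_{j+1}$ and $\mu=m_{j+1}^{(0)}$. If $\tau_j$ is accepting, take $y_0=2^{-\mu-4}$. In every other case, take $y_i=x_j^{(i)}$, $2x_j^{(i)}$ or $x_j^{(i)}/2$, according as $m^{(i)}$ is unchanged, decremented or incremented.

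We have $2^{m_{j+1}^{(i)}}\xi_j\le1$. For $i=0$ this is the choice of $\mu$. For $i\ge1$ it follows from $m_{j+1}^{(i)}\le j$ and $q_j\ge2^j$. So step $j$ adds an error of at most $16\xi_j$ to $2^{m^{(i)}+4}x^{(i)}$. By induction,
$$\big|2^{m_j^{(i)}+4}x_j^{(i)}-1\big|\le16\sum_{l\ge0}\xi_l<10^{-3}. \tag{3}$$

Consecutive fractions $p_j/q_j$ differ by $1/(q_jq_{j+1})$. They decrease to a limit $\theta$, and
$$1/q_{j+1}<\delta_j=p_j-q_j\theta<2/q_{j+1}.$$
Since $0<\delta_j\to0$, the limit is irrational. The vectors $v_0,v_1,\dots$ form a chain for $\theta$ with $r_j,s_j\le2\eta^2$. Put $c=\tan^2\pi\theta$. Since $0<p_1/q_1-\theta<1/(8q_1^2)$, condition (C1) holds.

*The tests hold at the checkpoints.* A checkpoint $n$ of step $j\ge1$ lies in $[\frac12\xi_j^{-M},4\xi_j^{-M}]$, so $\xi_j/2\le n^{-1/M}\le2\xi_j$. Wherever Table 1 asks for null$(i)$, the choice of target gives $\|n\omega_i\|<2\xi_j^2$. Hence $S<2\pi\xi_j^2<n^{-1/M}$.

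The other tests occur at $n=q_{j+1}-q_j$, when $m^{(i)}$ changes by one. Let $m\ge1$ be the larger of its two values. By (3), $\|n\omega_i\|$ is within $1\%$ of $2^{-m-4}$. Thus $S\le1.01\pi/32<0.11$, which is low. For $\mathrm{inc}_0$ we have $m=1$ and $S\ge\sin(0.99\pi/32)>0.09$, which is high. For $i=0$ we have $m=\mu+1$, and
$$S\ge2^{-\mu}/17>200\,\xi_j\ge100\,n^{-1/M},$$
which is visible.

*All times.* Let $n\ge n_0$, and let $Q$ be as in Lemma 6. If $Q<0$ or $Q>2.9$, then $t_n<0$ or $t_n>2.8$. So (C2) holds, and (C3) holds by (G1).

Otherwise, Lemma 4 shows that $n$ is a checkpoint of some step $j\ge1$ and type $(\alpha,\beta)$. Then $|t_n-\alpha\beta|\le22\eta^2+\eta/2<\eta$. This gives (C2), and by (G1) it gives (C3) for $k\ne\alpha\beta$. For $k=\alpha\beta$, the pair $(k,\ n\bmod N)$ is the address of $\tau_j$ and $(\alpha,\beta)$. We have just checked its tests, so (G1) applies again. ∎

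## 7 Synthesis

The two preceding theorems show that solutions and recurring runs can be computed from each other. We also need to prescribe the beginning of a run by an interval.

**Theorem 6 (Simulation).** From a counter machine one can compute a parametric LRS $f$ with the following properties.

1. There is a computable map $\mathrm{enc}$ from recurring runs to $\mathrm{Pos}(f)$, and a computable map $\mathrm{dec}$ from $\mathrm{Pos}(f)$ to recurring runs, with $\mathrm{dec}\circ\mathrm{enc}=\mathrm{id}$.
2. From a finite run $\tau_1\dots\tau_L$, with $L\ge3$ and $\tau_L$ accepting, one can compute a compact rational interval $I$ as follows. Every recurring extension of this run is encoded in the interior of $I$. Every point of $I\cap\mathrm{Pos}(f)$ decodes to an extension of $\tau_1\dots\tau_{L-2}$.
3. If all edges are accepting, both statements also hold with $\mathrm{Nonneg}(f)$ in place of $\mathrm{Pos}(f)$.

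*Proof.* Merge (C1)–(C3) into one sequence $f$. If all edges are accepting, also include
$$64(2Nn)^{2M}b_n^2-a_n^2>0\quad\text{for all }n\ge n_0. \tag{C4}$$

The number from Theorem 5 then satisfies (C4). To see this, choose $j$ with $q_j\le n<q_{j+1}$. Since $\mu=0$ in every step, $q_{j+1}\le2(2Nn)^M$. Since $p_{j+1}/q_{j+1}$ is reduced, $\|n\theta\|\ge1/q_{j+1}-\delta_{j+1}\ge1/(2q_{j+1})$. Hence
$$|b_n/a_n|\ge\pi\|n\theta\|/\sqrt c>\|n\theta\|/2\ge1/\big(8(2Nn)^M\big).$$

Let $\mathrm{enc}$ be the map of Theorem 5. By Example 1, a rational angle violates (C2), and it also violates the non-strict version of (C4). So Theorem 4 applies to all of $\mathrm{Pos}(f)$, and in part 3 to all of $\mathrm{Nonneg}(f)$. The successor of a vector is determined by an integer equation and strict inequalities, so the chain is computable from $c$. Its residues modulo $N$ define $\mathrm{dec}(c)$, and $\mathrm{dec}\circ\mathrm{enc}=\mathrm{id}$ by Theorem 5.

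For part 2, note that $\tau_L$ is accepting, so the finite run determines $m_j^{(0)}$ for $j\le L$. It therefore determines the vectors $v_1,\dots,v_L$ built in Theorem 5. The angle of every encoded extension lies in
$$J=[\,p_L/q_L-q_L^{-2},\ p_L/q_L\,].$$
For $\theta\in J$ and $1\le j<L$, we have $1/q_{j+1}\le p_j-q_j\theta\le2/q_{j+1}$. So the strict linear inequalities $\delta_1>\dots>\delta_{L-1}>0$ hold on a computable neighbourhood of $J$. Choose $I$ so that its interior covers the angles in $J$ and all its angles lie in this neighbourhood. The chain of every solution in $I$ then begins with $v_1,\dots,v_{L-1}$. This fixes the first $L-2$ edges of its run. ∎

**Theorem 7 (Σ¹₁-Completeness).**

1. There is a fixed parametric LRS $f$ for which it is Σ¹₁-complete whether a given compact rational interval meets $\mathrm{Pos}(f)$.
2. Solvability of synthesis problems is Σ¹₁-complete. This holds already for linear sketches of one fixed dimension.

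*Proof.* Membership in Σ¹₁ follows from Lemma 1 and its proof. For hardness, take the trees $T_e$ of Theorem 3 and the following machine.

After an initial idle move, the machine guesses $e$ by counting upwards along non-accepting edges. It leaves this phase for good through three accepting edges that affect only a scratch counter. Then it repeats the following round, starting from the empty word. It guesses a number, appends it to the word, and checks that the word is in $T_e$, all along non-accepting edges. It gets stuck if the check fails, and otherwise takes an accepting edge.

Consider the finite run that guesses $e$ and takes the three edges. Let $I_e$ be its interval from Theorem 6. If $T_e$ has an infinite path, this run has a recurring extension, so the interior of $I_e$ meets $\mathrm{Pos}(f)$. Conversely, a point of $I_e\cap\mathrm{Pos}(f)$ decodes to a recurring run that has left the first phase with the value $e$. That run completes infinitely many rounds, so it builds an infinite path of $T_e$. This proves part 1.

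For part 2, interleave $f$ with the constant sequences $c-\min I_e$ and $\max I_e-c$, and apply Lemma 2. The dimension is bounded independently of $e$, and padding makes it constant. ∎

**Corollary 1 (Non-computable Constants).** There is a linear sketch that has solutions, but no hyperarithmetical solution. None of its solutions can be proved correct by a semialgebraic inductive invariant, even one with arbitrary real coefficients.

*Proof.* Use the rounds above for the tree of Theorem 3(2), and apply Theorem 6 and Lemma 2. Solutions exist, and each of them computes an infinite path of the tree. So none is hyperarithmetical.

Suppose that some solution has a semialgebraic invariant that holds initially, is preserved by the loop, and implies $\mathsf{post}$ at exit. Treat its coefficients as unknowns. The values of $c$ that admit an invariant of the same shape form a non-empty set of solutions that is first-order definable over $\mathbb{Q}$. Such a set contains an algebraic number, which is a contradiction. ∎

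For non-strict inequalities on a compact interval, the degree is lower.

**Theorem 8 (Non-strict Positivity).** There is a fixed parametric LRS $f$ for which it is Π⁰₁-complete whether a given compact rational interval meets $\mathrm{Nonneg}(f)$. There is also a parametric LRS $g$ such that $\mathrm{Nonneg}(g)$ is non-empty and has no computable point.

*Proof.* By compactness, an interval misses $\mathrm{Nonneg}(f)$ exactly if finitely many of the inequalities $f_n\ge0$ are already unsatisfiable on it. This is semi-decidable by quantifier elimination.

For hardness, use a machine in which all edges are accepting. It guesses $e$, leaves the guessing phase through three edges, and simulates the $e$-th Turing machine, getting stuck if that machine halts. By Theorem 6(3), the corresponding interval $I_e$ meets $\mathrm{Nonneg}(f)$ exactly if the Turing machine does not halt.

For $g$, use a machine with only accepting edges that repeatedly guesses one bit and checks membership in the tree of Theorem 3(3). Every infinite run computes an infinite path. ∎

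**Remark 1.** The gap between real and complex semantics in [14] cannot be closed by better algebra. Suppose that there is one real hole and that executions range over $\mathbb{C}$. Correctness for executions of a given length is then a computable Boolean combination of equations in $c$. Either all transcendental numbers are solutions or none is. So a solution exists exactly if $\pi$ or some algebraic number is one, and this is a Σ⁰₂ condition. Passing to real executions raises the problem to Σ¹₁-completeness.

## 8 Integer and Rational Holes

A synthesis tool has to print the constant it finds. One may therefore restrict the hole to integers, rationals or algebraic numbers. A different construction shows that this does not restore decidability, even when checking a candidate is a finite task.

**Theorem 9 (Discrete Holes).** From $P\in\mathbb{Z}[z_1,\dots,z_r]$ one can compute an everywhere simple parametric LRS $f$ such that:

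1. membership of a rational number in $\mathrm{Pos}(f)$ is decidable, uniformly in $P$;
2. if $P$ has an integer zero, then $\mathrm{Pos}(f)$ contains an integer;
3. if $P$ has no integer zero, then $\mathrm{Nonneg}(f)$ is empty.

Consequently, for every set $\mathbb{K}$ with $\mathbb{Z}\subseteq\mathbb{K}\subseteq\mathbb{R}$, it is undecidable whether a linear sketch has a solution in $\mathbb{K}$.

*Proof.* The idea is to keep a candidate zero almost constant during a long window of time, and to test its integrality against a running counter.

Compute an integer $h\ge1$ such that $E(z)=(2+\sum_i z_i^2)^h$ satisfies
$$|P(m)-P(z)|\le E(z)\,|m-z|_\infty/100\qquad\text{whenever }|m-z|_\infty\le1. \tag{4}$$
Put $W=h+r+3$, $R=2W+r+1$ and $u=c^2+u_0$, where the integer $u_0\ge2$ is chosen below. For $1\le i\le r$ define
$$\phi_i=\arctan u^{-2W-i},\qquad z_i(n)=\tan n\phi_i,$$
and put $z_0(n)=0$ and $z(n)=(z_1(n),\dots,z_r(n))$. Define also
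$$k_n=\sum_{l=0}^{n-1}(1+u^{-3R})^l-u^R,\qquad G_n=k_n^2/u^{2W}.$$
We impose, for all $n\ge0$:

- **(D1)** $u^2\cos^2(n\phi_i)-1+G_n>0$ for $1\le i\le r$;
- **(D2)** $\frac1{16}-(1-G_n)P(z(n))^2>0$;
- **(D3)** $(z_i(n)-k_n)(z_i(n)-k_n-1)+1/E(z(n))+G_n>0$ for $0\le i\le r$.

Multiply (D2) and (D3) by $E(z(n))$ and by a large even power of $\prod_i\cos n\phi_i$. All left-hand sides become polynomials in $(1+u^{-3R})^n$, $\cos2n\phi_i$ and $\sin2n\phi_i$, with coefficients in $\mathbb{Q}[u,1/u]$. We have
$$\exp(2\mathrm{i}\phi_i)=\frac{(u^{2W+i}+\mathrm{i})^2}{u^{4W+2i}+1}.$$
Multiplying the $n$-th terms by $\Delta^{n+1}$, where $\Delta$ is a large power of $u\prod_i(u^{4W+2i}+1)$, gives everywhere simple parametric LRS. Let $f$ be their interleaving. The multiplications preserve signs at all times where no $\cos n\phi_i$ vanishes.

*Part 1.* For rational $c$, the number $\exp(2\mathrm{i}\phi_i)$ lies in $\mathbb{Q}(\mathrm{i})\setminus\{\pm1,\pm\mathrm{i}\}$. It is not a root of unity, so no cosine vanishes. Since $x(x-1)\ge-1/4$, conditions (D1)–(D3) hold whenever $G_n\ge1$. As $k_n\ge n-u^R$, this covers all $n\ge2u^R$. Only finitely many terms remain to be checked.

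For the other two parts we use that, for every real $c$,
$$k_n=n-u^R+O(u^{-R})\qquad\text{for } n\le2u^R. \tag{5}$$
All implied constants are computable from $P$ and independent of $u_0$.

*Part 2.* Let $P(m)=0$ with $m\in\mathbb{Z}^r$. Since $R<6W$, we have $u^R\phi_i=u^{r+1-i}+o(1)$ as $c\to\infty$. Apply Theorem 2 to the polynomials $(c^2+u_0)^j/\pi$ for $1\le j\le r$. It gives a sequence of integers $c\to\infty$ along which $u^R\phi_i\to\arctan m_i$ modulo $\pi$, for all $i$.

Only times with $G_n<1$ need checking. By (5), they satisfy $|n-u^R|=O(u^W)$. Hence, uniformly over these times, $z(n)\to m$ and $\|z_i(n)-k_n\|\to0$. Conditions (D1) and (D2) follow for large $c$ in the sequence. So does (D3), because $x(x-1)\ge-\|x\|$ and $1/E(z(n))\to1/E(m)>0$.

*Part 3.* Let $c\in\mathrm{Nonneg}(f)$. Put $n^*=\lceil u^R\rceil$ and $\kappa=n^*-u^R$, and consider the times $n=n^*+l$ with $|l|\le3u$. By (5),
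$$k_n=\kappa+l+O(u^{-R}),\qquad G_n=O(u^{2-2W}).$$
For large $u_0$, condition (D1) gives $|\cos n\phi_i|\ge1/(2u)$. So (D2) and (D3) hold non-strictly in their original form at these times. Moreover, $|z_i(n)|\le2u$, and
$$|z_i(n)-z_i(n^*)|=\frac{|\sin l\phi_i|}{|\cos n\phi_i\,\cos n^*\phi_i|}=O(u^{3-2W}).$$

Put $z_i=z_i(n^*)$ and $\epsilon=1/E(z)$. Since $1/\epsilon=O(u^{2h})$, all these error terms are $O(\epsilon/u)$. Also $1/E(z(n))=\epsilon(1+O(1/u))$.

For each $i\in\{0,\dots,r\}$, choose the integer $l$ with $x=z_i-\kappa-l\in[0,1)$. Then $|l|\le2u+2\le3u$. For a computable large $u_0$, condition (D3) at $n^*+l$ gives $x(1-x)\le2\epsilon$. Hence $\|z_i-\kappa\|\le4\epsilon$. The case $i=0$ gives $\|\kappa\|\le4\epsilon$, so $\|z_i\|\le8\epsilon$ for all $i$.

Let $m$ be an integer vector nearest to $z$. Condition (D2) gives $|P(z)|\le1/2$, and (4) gives $|P(m)-P(z)|\le0.08$. So the integer $P(m)$ is zero.

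The last statement follows from Lemma 2 and Hilbert's tenth problem. ∎

## 9 Conclusion

The synthesis problem for polynomial lasso programs over the reals is Σ¹₁-complete, and one hole in a linear update suffices. A solvable sketch need not have a computable solution or a semialgebraic correctness proof. Restricting the hole to integers or rationals leaves the problem undecidable, even on instances where every candidate can be verified.

Complete synthesis methods must therefore restrict the specification, the sketch or the shape of the proof. Two questions remain. We do not know the least dimension at which one hole causes undecidability. We also do not know whether the problem for linear sketches stays undecidable when $B$ has rank one, as happens when the hole occupies a single matrix entry.

## References

1. R. Ait El Manssour, G. Kenison, M. Shirmohammadi, A. Varonka. Simple linear loops: algebraic invariants and applications. POPL 2025. arXiv:2407.09154.
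2. F. Baccetti. The Skolem problem in arbitrary order and positivity for simple recurrences. arXiv:2612.33319, 2026.
3. C. Baier et al. The Orbit Problem for parametric linear dynamical systems. CONCUR 2021. arXiv:2104.10634.
4. C. Baier et al. Parameter synthesis for parametric probabilistic dynamical systems and prefix-independent specifications. CONCUR 2022.
5. A. Baker, G. Wüstholz. Logarithmic forms and group varieties. J. Reine Angew. Math. 442, 1993.
6. E. Bayarmagnai, F. Mohammadi, R. Prébet. From affine to polynomial: synthesizing loops with branches via algebraic geometry. arXiv:2509.25114, 2025.
7. H. Bohr, B. Jessen. One more proof of Kronecker's theorem. J. London Math. Soc. 7, 1932.
8. D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. J. ACM 33, 1986.
9. K. He, W. Jian. Effective noncancellation and positivity for simple linear recurrences. arXiv:2612.20630, 2026.
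10. P. Hieronymi, C. Schulz. A strong version of Cobham's theorem. STOC 2022.
11. A. Humenberger, D. Amrollahi, N. Bjørner, L. Kovács. Algebra-based reasoning for loop synthesis. arXiv:2206.11495, 2022.
12. T. Karimov, E. Kelmendi, J. Ouaknine, J. Worrell. What's decidable about discrete linear dynamical systems? arXiv:2206.11412, 2022.
13. T. Karimov, J. Nieuwveld, J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415, 2026.
14. J. Leike, A. Tiwari. Synthesis for polynomial lasso programs. VMCAI 2014. arXiv:1311.4046.
15. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
16. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
17. M. Moosbrugger. Positivity is undecidable for polynomial maps. arXiv:2612.22225, 2026.
18. P. Odifreddi. *Classical Recursion Theory*. North-Holland, 1989.
19. J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.
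20. D. Richardson. Some undecidable problems involving elementary functions of a real variable. J. Symbolic Logic 33, 1968.
21. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
22. S. Sankaranarayanan, H. Sipma, Z. Manna. Non-linear loop invariant generation using Gröbner bases. POPL 2004.
23. H. Weyl. Über die Gleichverteilung von Zahlen mod. Eins. Math. Ann. 77, 1916.
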